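# Counter Witnesses for Reachability: Every Semialgebraic Well-Founded Order in Dimension $r$ Is Ranked by $r+1$ Counters

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inductive reachability witness proves that a program over real variables reaches a target by giving a set of states and a real-valued ranking function on it. A small witness can certify a very long run. We ask what is gained when the ranking function is replaced by an *arbitrary* semialgebraic well-founded order, and show that one fixed proof rule captures the entire gain. Every such order on a set of dimension $r$ is simulated, semialgebraically, by $r+1$ lexicographically decreasing ghost counters. The number $r+1$ is optimal, and the size of the simulation does not depend on the coefficients defining the order. The theorem holds in every o-minimal expansion of the real field.

Consequently, semialgebraic proofs by multiphase functions, inductive transition invariants or any other well-founded order share one normal form. When the program and such a proof use boundedly many variables and polynomials of bounded degree, a single algorithm proves reachability in time quadratic in the bit length of the program's constants. We give no explicit bound on the constant factor. We also show that the counters cannot be replaced by an ordinary semialgebraic lexicographic ranking function, even for a deterministic quadratic loop in two variables, and that the number of counters yields a strict hierarchy.

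## 1 INTRODUCTION

***Reachability Witnesses.*** Asadi et al. [2020] introduced *Inductive Reachability Witnesses* (IRWs). An IRW consists of a set of states and a non-negative function on it. From each non-target state in the set, some step stays in the set and lowers the function by a fixed amount. Witnesses are found by solving for the coefficients of a polynomial template, so the run is never unrolled.

***What Completeness Should Mean.*** Every reachable target has an IRW, because a finite path is one. Such a witness is as large as the path. The method is useful when a witness of *fixed* size works for all values of the program's constants, and the ranking argument determines when this happens. Asadi et al. propose stronger arguments, in particular lexicographic ones, as future work. There are many candidates, so we ask whether there is a strongest one.

***Previous Works on Ranking Arguments.*** Floyd's method allows a ranking function into any well-founded order [Floyd 1967]. Automated methods choose particular orders, such as lexicographic and multiphase ones [Alias et al. 2010; Leike and Heizmann 2015], or use transition invariants [Podelski and Rybalchenko 2004]. Conversions to lexicographic form are known for abstractions such as size-change graphs and monotonicity constraints [Lee 2009; Ben-Amram 2010]. We know of no such result for general orders defined by polynomial inequalities.

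***Our Focus.*** We consider all semialgebraic well-founded orders at once. Over the reals a descending chain may take ever smaller steps, and the obvious conjecture, that a semialgebraic lexicographic ranking function always exists, is false. A counterexample comes from the *harmonic loop*

$$\textbf{while } a\ge 0:\quad (a,h):=(a-h,\ h-h^2),\qquad 0<h\le \tfrac12. \tag{1}$$

It exits because the harmonic series diverges. Oresme's proof of divergence groups the terms into blocks, and the program state does not record where the current block ends. Ghost counters can record this.

***Our Approach.*** We compactify an order by the Hausdorff limits of its upper sets. In the compactification we form a decreasing sequence of closed sets near which descending steps can be arbitrarily short. Well-foundedness forces the dimension to drop at each stage, and each stage costs one counter.

***Our Contributions.***

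- Every well-founded order on an $r$-dimensional set, definable in an o-minimal expansion of the real field, has a definable ranking by $r+1$ counters (Theorem 1). In particular, its ordinal height is below $\omega^{r+1}$.
- *Counter witnesses* are sound, and complete relative to all witnesses based on definable well-founded orders (Theorems 2 and 3). This gives a synthesis algorithm in the semialgebraic case (Theorem 4).
- Loop (1) has a counter witness but no semialgebraic lexicographic ranking function (Theorem 7).
- Among semialgebraic witnesses of bounded size, $m$ counters are strictly stronger than $m-1$ (Theorem 8). IRWs have one counter, which suffices for closed orders on compact sets (Theorem 9).

## 2 COUNTER WITNESSES

***Definable Sets.*** Fix an o-minimal expansion of the real field. *Definable* means first-order definable in it with real parameters. The reader may take this to mean semialgebraic. The reals with exponentiation are another example.

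We use the following standard facts [van den Dries 1998]: cell decomposition, definable choice, and the inequality $\dim(\overline Y\setminus Y)<\dim Y$ for non-empty definable $Y$. The distance to the empty set is $\infty$.

***Format and Uniformity.*** A semialgebraic set has *format* at most $t$ if it is a Boolean combination of sign conditions on at most $t$ polynomials of degree at most $t$ in at most $t$ variables. The coefficients are unrestricted.

A construction is *uniform* if, whenever its inputs lie in one definable family, its outputs lie in one definable family. In the semialgebraic case, this says that the output format is bounded in terms of the input format. If correctness of the output is a first-order property, definable choice then selects a correct output as a definable function of the input's parameters.

***Transition Systems.*** A system has states $\Sigma=\mathbf L\times\mathbb R^r$, where $\mathbf L\subseteq\mathbb R$ is a finite set of locations. It has a definable set of initial states and a definable successor relation, under which every state has a successor. We fix a definable target $\mathbf T\subseteq\Sigma$. It is *existentially* (resp. *universally*) reachable from a state if some (resp. every) run from that state visits it.

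***Order Witnesses.*** An *order* $\succ$ is a transitive irreflexive relation. It is *well-founded* if there is no infinite chain $x_0\succ x_1\succ\cdots$.

An *order witness with $g\geq 0$ auxiliary variables* is a definable set $A\subseteq\Sigma\times\mathbb R^g$ with a definable well-founded order $\succ$ on $A$, such that:

> for every $(\sigma,z)\in A$ with $\sigma\notin\mathbf T$, some successor $\sigma'$ of $\sigma$ has a $z'$ with $(\sigma',z')\in A$ and $(\sigma,z)\succ(\sigma',z')$.

The witness is *universal* if this holds for every successor. It *covers* the projection of $A$ to $\Sigma$.

**Example 1.** A definable ranking function into any definable well-founded order gives an order witness with $g=0$, by pulling the order back. This includes polynomial IRWs and lexicographic and multiphase functions.

Inductive transition invariants are included too. Let $X$ be a definable set closed under steps from $X\setminus\mathbf T$, and let $R$ be the set of these steps. Suppose that $D\supseteq R$ is definable and that $D(x,y)\wedge R(y,z)$ implies $D(x,z)$. Suppose also that no infinite sequence satisfies $D(x_i,x_j)$ for all $i<j$. By Ramsey's theorem, this holds if $D$ lies in a finite union of well-founded relations. Put

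$$x\succ y\iff D(x,y)\ \wedge\ \forall w\,\big(D(w,x)\Rightarrow D(w,y)\big).$$

This relation is transitive and lies between $R$ and $D$. Hence it is well-founded, and $(X,\succ)$ is a universal order witness. □

***Counter Witnesses.*** For $n,n'\in[0,\infty)^m$, write $n\rhd n'$ if there is a $j$ such that

$$n'_i=n_i\ \text{ for all } i<j,\qquad n'_j\le n_j-1 .$$

This is an order. It is well-founded because the vector of integer parts decreases lexicographically.

A *counter witness of length $m$* is an order witness $A\subseteq\Sigma\times[0,\infty)^m$ whose order is $\rhd$ on the last $m$ coordinates. Only the set $A$ has to be synthesized, and its validity is a first-order condition. An IRW with ranking function $f$ and decrease $\epsilon$ is a counter witness of length one, with $n=f/\epsilon$.

**Example 2.** Consider loop (1) with target $a<0$, and put $v=1/h$. One step changes $v$ to $v'=v+1+\frac1{v-1}\le v+2$. The following is a counter witness of length two:

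$$0<h\le\tfrac12,\qquad a+1\ \le\ \frac{n_1}{3}+\frac{n_2}{v+2n_2}.$$

If $n_2\ge1$, decrement $n_2$. The last fraction loses at most $h$, which is the amount lost by $a$.

If $n_2<1$, the last fraction is at most $h\le\frac12$, so $a\ge0$ forces $n_1\ge1$. Decrement $n_1$ and set $n_2:=v'$, which makes the last fraction $\frac13$.

The witness covers all states with $0<h\le\frac12$. □

## 3 MAIN RESULTS

***Counter Rankings.*** A *counter ranking of length $m$* of an order $(X,\succ)$ is a definable set $W\subseteq X\times[0,\infty)^m$ with two properties. Calling $n$ a *label* of $x$ when $(x,n)\in W$, we require:

- every point has a label;
- if $n$ is a label of $x$ and $x\succ y$, then $y$ has a label $n'$ with $n\rhd n'$.

A counter ranking restricts to any definable subset.

**Theorem 1** (Ranking Theorem, Proof in Section 4). *Every definable well-founded order on a set of dimension $r$ has a counter ranking of length $r+1$ whose first counter is bounded. The construction is uniform.*

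Assigning to each point the least vector of integer parts of its labels shows that the order has height less than $\omega^{r+1}$. By the same argument, a ranking of length $r$ forces height at most $\omega^r$. The order $\rhd$ on $\{0,1\}\times[0,\infty)^r$ has height $\omega^r\cdot2$, so the length $r+1$ is optimal.

**Theorem 2** (Soundness). *The target is existentially reachable from every state covered by an order witness, and universally reachable if the witness is universal.*

PROOF. Follow the successors supplied by the witness, or arbitrary successors in the universal case. A run avoiding $\mathbf T$ would give an infinite descending chain. □

**Theorem 3** (Relative Completeness). *Consider a system with $r$ variables and an order witness with $g$ auxiliary variables.*

*(i) A counter witness of length $r+g+1$ covers the same states.*

*(ii) If the given witness is universal, as it always is for a deterministic system, then a universal counter witness of length $r+1$ covers the same states.*

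*Both constructions are uniform.*

PROOF. (i) Let $W$ be the ranking of $(A,\succ)$ from Theorem 1, padded with leading zeros if necessary. Take $\{(\sigma,n)\mid\exists z\ ((\sigma,z),n)\in W\}$.

(ii) For covered states, put $\sigma\succ'\sigma'$ if every element $(\sigma,z)$ of $A$ lies above some element $(\sigma',z')$ of $A$. This relation is definable and transitive. An infinite chain would lift to $A$, so it is well-founded. Every successor of a covered non-target state is covered and lies below it. A counter ranking of $\succ'$ is therefore the required witness. □

***The Synthesis Algorithm.*** The input is a semialgebraic system and target with rational coefficients. For $s=1,2,\dots$, the algorithm does the following:

1. List the finitely many templates for counter witnesses of format at most $s$.
2. For each, write the first-order formula stating that some values of its coefficients give a counter witness covering an initial state. The coefficients of the *input* are left as free variables.
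3. Eliminate the quantifiers and evaluate the result at the input's coefficients. Report reachability if it is true.

The algorithm is sound by Theorem 2. In the existential case it halts on every reachable instance, since a finite path gives a counter witness.

**Theorem 4** (Complexity). *For every $t$ there is a constant $C_t$ with the following property. Suppose the input has format at most $t$ and coefficients of bit length at most $\beta$. Suppose also that an initial state is covered by a semialgebraic order witness whose set and order have format at most $t$. Then the algorithm reports reachability within $C_t\,\beta^2$ bit operations. The same holds for universal witnesses and universal reachability.*

PROOF. By Theorem 3, the algorithm stops by a stage that depends only on $t$. Until then, the formulas it builds range over a finite set that depends only on $t$. Evaluating each quantifier-free formula takes a bounded number of arithmetic operations on numbers of $O(\beta)$ bits. □

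The algorithm is not told the order or its format. The bound involves neither the length of the run nor the coefficients of the witness.

## 4 CONSTRUCTION OF COUNTER RANKINGS

### 4.1 Mathematical Tools

We use two published results.

**Theorem 5** ([Lion and Speissegger 2004]; see also [Kocel-Cynk et al. 2014]). *Let $(F_x)_{x\in X}$ be a definable family of non-empty compact subsets of a bounded set. There are a compact definable set $B$, a definable family $(K_b)_{b\in B}$ of compact sets that is continuous in the Hausdorff metric, and a definable map $\iota:X\to B$ with $K_{\iota(x)}=F_x$.*

**Theorem 6** ([Ramakrishnan and Steinhorn 2014; Ramakrishnan 2013]). *Every definable partial order extends to a definable linear order. Every definable linear order embeds definably into some $\mathbb R^p$ with the lexicographic order.*

The lexicographic order on $\mathbb R^p$ is not well-founded, so Theorem 6 does not itself provide a ranking. We use it to prove the following lemma.

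**Lemma 1** (Potential Lemma, Proof in Appendix A). *Let $(F_x)_{x\in X}$ be a definable family of compact subsets of a bounded set, and let $\delta>0$. There is a bounded definable $\Phi:X\to[0,\infty)$ such that $\Phi(y)\le\Phi(x)-1$ whenever $F_y\subseteq F_x$ and some point of $F_x$ has distance at least $\delta$ from $F_y$. The construction is uniform in $\delta$.*

A multiple of the volume of the $\delta/2$-neighborhood of $F_x$ has the required decrease, but volume is not definable in general. The content of the lemma is definability, with a format that stays bounded as $\delta\to0$.

### 4.2 Proof of Theorem 1

***Overview of the Approach.*** Step 1 cuts the order into pieces on which chains can be perturbed. Step 2 compactifies a piece. Step 3 finds nested closed sets of decreasing dimension. Step 4 turns each of them into a counter. Step 5 recombines the pieces.

***Step 1. Cutting into Regular Pieces.*** Call a definable order $(U,\succ)$ *regular* if $U$ is an open subset of $(-1,1)^k$, and the relation $\succ$ is a finite union of locally closed sets $\Gamma\subseteq U\times U$ on each of which $(x,y)\mapsto y$ is an open map to $U$.

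**Lemma 2.** *Every definable order $(X,\succ)$ has a finite partition into sets that are definably isomorphic to regular orders with $k\le\dim X$.*

PROOF. We induct on dimension. By cell decomposition, we may assume that $X$ is open in $(-1,1)^k$. Decompose $\mathbb R^{2k}$ into cells, with the coordinates of $y$ first, compatibly with $X$ and $\succ$.

Let $U\subseteq X$ be an open cell of the induced decomposition of $\mathbb R^k$. Each cell above $U$ is locally closed and projects to $U$ by an open map. Both properties survive intersection with the open set $U\times U$, so $U$ is regular. The other cells of $X$ have smaller dimension. □

In Steps 2–4, $(U,\succ)$ is regular and well-founded, and $\dim U=k$.

***Step 2. Compactifying.*** Fix a point $*$ outside $[-1,1]^k$. (If $k=0$, then $U$ is a point and the label $0$ ranks it, so assume $k\ge1$.) Theorem 5 gives $B$, $(K_b)$ and $\iota:U\to B$ with

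$$K_{\iota(y)}=\overline{\{x\in U\mid x\succ y\}}\cup\{*\}.$$

For $x\in U$, define the compact set

$$E(x)=\overline{\{\iota(y)\mid y\in U,\ x\succ y\}}\subseteq B .$$

Transitivity of $\succ$ and continuity of $b\mapsto K_b$ give, respectively,

$$x\succ y\ \Rightarrow\ E(y)\subseteq E(x),\qquad\qquad b\in E(x)\ \Rightarrow\ x\in K_b. \tag{2}$$

***Step 3. Locating Short Steps.*** Let $Z_0=\overline{\iota(U)}$, so that $\dim Z_0\le k$. Given $Z_j$, put $E_j(x)=E(x)\cap Z_j$ and

$$Z_{j+1}=\{b\in Z_j\mid \forall\varepsilon>0\ \exists x\in U:\ |\iota(x)-b|<\varepsilon\ \wedge\ \operatorname{dist}(b,E_j(x))<\varepsilon\}.$$

These sets are definable and compact.

**Lemma 3.** *$Z_{j+1}$ has empty interior in $Z_j$. Consequently, $Z_{k+1}=\emptyset$.*

PROOF. Suppose that $\Omega\subseteq Z_{j+1}$ is non-empty and open in $Z_j$. We build an infinite chain by repeatedly perturbing a finite chain and extending it.

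For pieces $\Gamma_1,\dots,\Gamma_n$ of $\succ$, let $P_n$ be the set of tuples $(x_0,\dots,x_n)\in U^{n+1}$ with $(x_{i-1},x_i)\in\Gamma_i$ for all $i$. It is locally closed, hence locally compact.

The last-coordinate map $P_n\to U$ is open, by induction on $n$. Indeed, $P_n\to\Gamma_n$ is a base change of the open map $P_{n-1}\to U$, and $\Gamma_n\to U$ is open by regularity.

We choose pieces $\Gamma_n$ and open sets $O_n\subseteq P_n$, with compact closures in $P_n$, such that:

- (a) for $n\geq1$, deleting the last coordinate maps $\overline{O_n}$ into $O_{n-1}$;
- (b) some tuple in $O_n$ ends in a point of $K_{b_n}$, for some $b_n\in\Omega$.

To start, the definition of $Z_{j+1}$ gives an $x_0$ and a point $b_0\in E_j(x_0)\cap\Omega$. By (2), $x_0\in K_{b_0}$. Let $O_0$ be a small ball around $x_0$.

Given $O_n$, let $V\subseteq U$ be the open set of its last coordinates. The set of $b\in B$ with $K_b\cap V\neq\emptyset$ is open and contains $b_n$. Since $b_n\in Z_{j+1}$, there is a $y\in U$ such that $K_{\iota(y)}$ meets $V$ and $E_j(y)$ contains a point $b_{n+1}\in\Omega$.

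As $V$ is open and avoids $*$, some $x\in V$ satisfies $x\succ y$. Choose $\Gamma_{n+1}$ containing $(x,y)$, and append $y$ to a tuple of $O_n$ ending in $x$. A sufficiently small neighborhood $O_{n+1}$ of the new tuple satisfies (a). It satisfies (b) because $y\in K_{b_{n+1}}$ by (2).

The non-empty compact sets $\overline{O_n}$ have a non-empty inverse limit. Any element of it is an infinite descending chain, a contradiction.

Thus $Z_{j+1}$ lies in the frontier of $Z_j\setminus Z_{j+1}$. Hence $\dim Z_{j+1}<\dim Z_j$ whenever $Z_j\ne\emptyset$. □

***Step 4. Adding One Counter per Level.*** For $\eta>0$, let

$$U_j(\eta)=\{x\in U\mid\operatorname{dist}(\iota(x),Z_j)\ge\eta\}.$$

Then $U_0(\eta)=\emptyset$ and $U_{k+1}(\eta)=U$.

**Lemma 4.** *$U_j(\eta)$ has a counter ranking of length $j$, uniformly in $\eta$. For $j\ge1$, its first counter is bounded.*

PROOF. The case $j=0$ is vacuous. Assume the claim for $j$, and let $Y=U_{j+1}(\eta)$.

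There is a $\delta>0$ such that

$$\operatorname{dist}(\iota(y),E_j(y))\ge2\delta\qquad\text{for all }y\in Y. \tag{3}$$

Otherwise, by compactness, there would be $y_i\in Y$ and $b_i\in E_j(y_i)$ with $\iota(y_i)$ and $b_i$ converging to a common limit. This limit would lie in $Z_{j+1}$, contradicting the definition of $Y$.

Apply Lemma 1 to the family $E_j(x)$ and this $\delta$, obtaining $\Phi$. For $s\in Y$, let

$$Y_s=\{y\in Y\mid s\succ y,\ \Phi(y)>\Phi(s)-1\}.$$

One may think of $s$ as a saved state, and of $Y_s$ as the states that can follow it before $\Phi$ has made a unit of progress.

We claim that $\operatorname{dist}(\iota(y),E_j(s))\ge\delta$ for every $y\in Y_s$. If not, some point of $E_j(s)$ is within $\delta$ of $\iota(y)$, and so by (3) has distance at least $\delta$ from $E_j(y)$. Since $E_j(y)\subseteq E_j(s)$, this gives $\Phi(y)\le\Phi(s)-1$, contradicting $y\in Y_s$.

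Therefore $\iota(Y_s)$ lies in the compact set $\{b\in E(s)\mid\operatorname{dist}(b,E_j(s))\ge\delta\}$, which is disjoint from $Z_j$. So $Y_s\subseteq U_j(\eta')$ for some $\eta'>0$ depending on $s$. By the induction hypothesis and definable choice, there is a definable family $(W_s)_{s\in Y}$ of counter rankings of the sets $Y_s$, of length $j$.

Give each $x\in Y$ two kinds of labels:

- the *fresh* label $(2\Phi(x)+1,0,\dots,0)$;
- the label $(2\Phi(s),n)$, whenever $x\in Y_s$ and $(x,n)\in W_s$.

Let $x\succ y$ in $Y$, and fix a label of $x$. If it is fresh, put $s=x$. Otherwise, let $s$ be as in the label. In both cases $s\succ y$, and the first counter is at least $2\Phi(s)$. There are three cases:

- If $y\notin Y_s$, its fresh label has first counter at most $2\Phi(s)-1$.
- If $y\in Y_s$ and the label of $x$ is fresh, use $(2\Phi(s),n')$ for any $W_s$-label $n'$ of $y$.
- If $y\in Y_s$ and the label of $x$ is $(2\Phi(s),n)$, then $W_s$ gives $y$ a label $n'$ with $n\rhd n'$. Use $(2\Phi(s),n')$.

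In each case the label decreases under $\rhd$. The first counter is bounded because $\Phi$ is. The construction is first-order in $\eta$, $\delta$, $\Phi$ and the family from the induction hypothesis, so it is uniform. □

***Step 5. Recombining the Pieces.*** We now have $X=X_1\cup\dots\cup X_c$, where each $X_i$ has a counter ranking $W_i$. After padding with leading zeros, all have length $r+1$ and first counter at most some $N$. Let $\top=(N+1,0,\dots,0)$.

Label $x\in X$ by every sum $n^{(1)}+\dots+n^{(c)}$ in which each $n^{(i)}$ is either $\top$, or a $W_i$-label of some $s_i\in X_i$ with $s_i\succeq x$. Every point has the label $c\top$.

Let $x\succ y$ with $y\in X_i$. Then $y$ has a $W_i$-label below $n^{(i)}$. This is clear if $n^{(i)}=\top$, and otherwise follows from $s_i\succ y$. Replace $n^{(i)}$ by this label. The other summands remain allowed, by transitivity. The sum changes by the same vector as its $i$-th summand, so it decreases under $\rhd$. Its first counter is at most $c(N+1)$.

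***Uniformity.*** Let the order range over the well-founded members of a definable family. Cell decomposition in families gives boundedly many pieces, lying in finitely many definable families.

Apply Theorem 5 once to the upper sets of all members of each such family. The sets $Z_j$ and $E_j(x)$ are then given by fixed formulas and lie in a common compact $B$. These formulas make sense whether or not a member is well-founded, so Lemma 1 can also be applied once, to all the sets $E_j(x)$.

Steps 4 and 5 use boundedly many first-order operations, with $\eta$, $\delta$ and $N$ as real parameters. This completes the proof of Theorem 1. □

## 5 SEPARATION RESULTS

We now compare counter witnesses with simpler rules. The proofs are in Appendix B.

***Lexicographic Ranking Functions.*** A *lexicographic ranking function* is a tuple $(f_1,\dots,f_m)$ of non-negative functions of the state. On every step from a non-target state, some $f_j$ must decrease by at least $1$ while no earlier component increases.

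**Theorem 7.** *Loop (1) has no semialgebraic lexicographic ranking function, of any length, on the set $0<h\le\frac12$.*

Example 2 covers this set with two counters. By the proof of Theorem 3(ii), a semialgebraic order witness without auxiliary variables covers it as well. So the direct lexicographic extension of IRWs is not relatively complete.

***The Counter Hierarchy.*** Let $S_m$ be the deterministic quadratic program with variables $x_1,\dots,x_m,y$ that repeats the following step. It picks the largest $i$ with $x_i\ge1$ and simultaneously sets

$$x_i:=x_i-1,\qquad x_{i+1},\dots,x_m:=y,\qquad y:=y^2 .$$

Its target consists of the states with all $x_i<1$, where it idles. Taking $n=x$ gives a counter witness of length $m$ covering all non-negative states. Let $\sigma_M$ be the state with $x=(M,0,\dots,0)$ and $y=2$.

**Theorem 8.** *For all $m\ge2$ and $t$, there is an $M\in\mathbb N$ such that no semialgebraic counter witness for $S_m$ of length $m-1$ and format at most $t$ covers $\sigma_M$.*

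In particular, no fixed polynomial IRW template handles all instances of the three-variable program $S_2$.

***Closed Orders on Compact Sets.*** In this case a single ranking function suffices, provided it may be definable rather than polynomial.

**Theorem 9.** *Let $\succ$ be a definable order on a compact set $X$, closed as a subset of $X\times X$. There is a bounded definable $f:X\to[0,\infty)$ with $f(y)\le f(x)-1$ whenever $x\succ y$. The construction is uniform.*

## 6 RELATED WORKS

***Reachability Certificates.*** Danger invariants [David et al. 2016] and IRWs [Asadi et al. 2020] combine an under-approximation with a ranking function. Chatterjee et al. [2026] synthesize polynomial ranking certificates for reachability games. The completeness guarantees of these template algorithms assume a certificate of the chosen kind. Theorem 3 assumes only some definable well-founded order.

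***Termination Analysis.*** Cook et al. [2013] compare Ramsey-based and lexicographic provers, and Ben-Amram et al. [2025] survey the linear case. Blass and Gurevich [2008] and Figueira et al. [2011] bound ordinal heights and run lengths in terms of the disjuncts of a transition invariant. Our bound $\omega^{r+1}$ depends only on the dimension. The proof of Theorem 8 uses the familiar method of controlled sequences.

Bergsträßer et al. [2024] decide well-foundedness of transitive relations in linear arithmetics, and the clique condition in Example 1 is taken from their proof rule. Neumann et al. [2020] obtain polynomial ranking functions for terminating loops with compact semialgebraic guards and continuous semialgebraic updates. The point of Theorem 9 is that the format is independent of the coefficients.

***Definable Orders.*** The closest structural results concern *linear* orders, which embed lexicographically in o-minimal fields [Ramakrishnan 2013] and in Presburger arithmetic [Pakhomov and Zapryagaev 2022]. They do not yield Theorem 1 directly: an infinite set definable in an o-minimal field admits no definable well-order. Automatic well-founded partial orders have height below $\omega^\omega$ [Delhommé 2004; Khoussainov and Minnes 2009]. Our height bound is an o-minimal counterpart.

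***Borrowed Ideas.*** The sets $Z_j$ are modeled on the Cantor–Bendixson derivative and on iterated non-wandering sets. Lemma 1 is a definable substitute for a Whitney map, and its proof uses McShane's extension formula. Saving a state is a standard device in termination provers. Step 5 imitates the natural sum of ordinals.

## 7 CONCLUSION

We showed that every well-founded order definable in an o-minimal expansion of the real field reduces, uniformly, to lexicographic ghost counters. Counter witnesses are therefore complete for reachability proofs based on such orders.

The theorem does not cover orders defined using integer arithmetic or rounding. We have not bounded the increase in format explicitly, and we have not implemented the algorithm. Two questions remain open. Do $r+1$ counters suffice for existential witnesses with arbitrarily many auxiliary variables? Does the ordinal height of an order determine the least number of counters it needs?

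## A PROOF OF THE POTENTIAL LEMMA

We may assume $\delta\le1$. Adding one distant point to every set makes all sets non-empty. By Theorem 5, it then suffices to treat a continuous family $(K_x)_{x\in B}$ with $B$ compact.

***Notation.*** Let

$$q(y,x)=\max_{w\in K_y}\operatorname{dist}(w,K_x),\qquad d(x,y)=\max\{q(x,y),q(y,x)\}.$$

The function $q$ is continuous and satisfies $q(z,x)\le q(z,y)+q(y,x)$.

Write $y\sqsubseteq x$ if $K_y\subseteq K_x$, which is equivalent to $q(y,x)=0$. Write $y\sqsubset x$ if moreover $q(x,y)\ge\delta$. Both relations are closed, and $z\sqsubseteq y\sqsubset x$ implies $z\sqsubset x$.

Apply Theorem 6 to inclusion, on a definable set of representatives of the sets $K_x$. This gives a definable map $(l_1,\dots,l_p):B\to\mathbb R^p$ that depends only on $K_x$ and decreases lexicographically under strict inclusion.

A function is *monotone* if it preserves $\sqsubseteq$. A definable $\Psi:B\to\mathbb R$ is *admissible* if it is monotone and Lipschitz with respect to $d$. It *works at* $x$ if $\Psi(y)<\Psi(x)$ for all $y\sqsubset x$. We use three observations about admissible functions:

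- The set where $\Psi$ works is open, since its complement is the projection of a compact set.
- A sum works wherever one of its summands does.
- If $\Psi$ works on a compact set, then a positive multiple of $\Psi$ decreases by at least $1$ on all pairs $y\sqsubset x$ with $x$ in that set.

**Claim 1.** *Let $Q\subseteq B$ be compact and non-empty. Let $\psi:Q\to\mathbb R$ be definable, continuous and monotone, with $\psi(y)<\psi(x)$ whenever $y\sqsubset x$ in $Q$. For large $L$, the function*

$$\Psi(x)=\max_{z\in Q}\big(\psi(z)-L\,q(z,x)\big)$$

*is admissible and works on $Q$.*

PROOF. Admissibility follows from the triangle inequality, and $\Psi\ge\psi$ on $Q$. If the claim fails along a sequence $L_i\to\infty$, there are $x_i,z_i\in Q$ and $y_i\sqsubset x_i$ with

$$\psi(z_i)-L_i\,q(z_i,y_i)\ge\psi(x_i).$$

Since $\psi$ is bounded, $q(z_i,y_i)\to0$. A convergent subsequence yields $z\sqsubseteq y\sqsubset x$ with $z,x\in Q$ and $\psi(z)\ge\psi(x)$. This contradicts $z\sqsubset x$. □

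**Claim 2.** *For every compact definable $C\subseteq B$, some admissible function works on $C$. The construction is uniform in $C$ and $\delta$.*

PROOF. We induct on $m=\dim C$. For empty $C$, take the zero function.

Only finitely many fibers of each $l_i$ on $C$ have dimension $m$. Hence we can partition $C$ into cells so that, on each $m$-dimensional cell, every $l_i$ is continuous and either is constant or has only fibers of dimension less than $m$.

Let $C'$ be the closure of the union of the lower-dimensional cells and the frontiers of the $m$-dimensional cells. Then $\dim C'<m$. By induction, some admissible function works on an open definable set $O\supseteq C'$.

For each $m$-dimensional cell $P$, the set $Q=P\setminus O=\overline P\setminus O$ is compact. It suffices to construct a function $\psi$ as in Claim 1 on each non-empty such $Q$, since we can then add up the resulting admissible functions.

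If all $l_i$ are constant on $P$, there are no strict inclusions within $Q$, and we take $\psi=0$. Otherwise, let $l$ be the first $l_i$ that is not constant on $P$. It is continuous and monotone on $Q$. Its fibers in $Q$ are compact and have dimension less than $m$.

By the uniform induction hypothesis, a *single* definable family $\mathcal F$ of admissible functions contains, for each fiber, a function that works on it. Close $\mathcal F$ under positive multiples.

A function that works on the fiber $l=u$ also works on $\{x\in Q\mid |l(x)-u|\le\varepsilon\}$ for some $\varepsilon>0$. A finite subcover of the compact set $l(Q)$ therefore yields an $N\ge1$ with the following property. For each $u\in l(Q)$, some $\Theta_u\in\mathcal F$ is $N$-Lipschitz, satisfies $|\Theta_u|\le N$, and has

$$\Theta_u(y)\le\Theta_u(x)-1\quad\text{whenever } y\sqsubset x,\ x\in Q,\ |l(x)-u|\le1/N. \tag{4}$$

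These conditions are first-order, so we may choose $\Theta_u$ definably in $u$. For $x\in Q$, put

$$\psi(x)=\inf_{u\in l(Q)}\Big(2N^2\big(l(x)+|l(x)-u|\big)+\Theta_u(x)\Big).$$

Each term is monotone in $x$, because $\lambda\mapsto\lambda+|\lambda-u|$ is non-decreasing. The terms are equicontinuous. Hence $\psi$ is monotone and continuous.

A term with $|l(x)-u|>1/N$ exceeds $2N^2l(x)+N$, and so exceeds the term with $u=l(x)$. The infimum at $x$ can thus be restricted to $|l(x)-u|\le1/N$. By (4), each such term decreases by at least $1$ from $x$ to any $y\sqsubset x$ in $Q$. Therefore $\psi(y)\le\psi(x)-1$.

For uniformity, note that the finite subcover served only to show that $N$ exists. The definition of $\psi$ uses just the family $\mathcal F$ and the real parameter $N$, and Claim 1 adds the real parameter $L$. As $C$ and $\delta$ range over a definable family, so do the cells, the sets $C'$ and $Q$, and the fibers of $l$. □

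Apply Claim 2 with $C=B$. Scale the resulting function so that it decreases by at least $1$, and add a constant to make it non-negative. It is bounded because $B$ is compact. This proves Lemma 1. □

## B PROOFS OF THEOREMS PRESENTED IN SECTION 5

***Proof of Theorem 7.*** Suppose that $(f_1,\dots,f_m)$ exists. Lexicographic decrease is transitive, so it also holds across any non-empty sequence of steps.

We use Puiseux expansion in $h$, together with the fiberwise continuity theorem [van den Dries 1998, Chapter 6]. They give an $a_0>0$, rationals $N_i$, and $C^1$ semialgebraic functions $c_i$ such that

$$h^{N_i}f_i(a,h)\to c_i(a)\qquad(h\to0^+),$$

locally uniformly for $a>a_0$. Here either $c_i>0$ throughout, or $c_i=0$ and $N_i=0$.

Let $j$ be the first index with $N_j>0$, or $m+1$ if there is none. For $i<j$, the functions $f_i$ converge locally uniformly to continuous functions of $a$. Fix $a>a_0$. Take $\varepsilon>0$ so small that $a-2\varepsilon>a_0$ and these limits vary by less than $\frac12$ on $[a-2\varepsilon,a]$.

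Run the loop from $(a,h)$ to the first state $(a',h')$ with $a'\le a-\varepsilon$. Let $h_0,h_1,\dots$ be the values subtracted from $a$ along the way. As $h\to0$, we have $\sum_k h_k\to\varepsilon$ and $\max_k h_k\to0$. Hence

$$a'\to a-\varepsilon,\qquad h'/h=\prod_k(1-h_k)\to e^{-\varepsilon}.$$

For small $h$, no component before $j$ decreases by $1$. So $j\le m$ and $f_j(a',h')\le f_j(a,h)$. Multiplying by $h^{N_j}$ and taking the limit gives

$$e^{N_j\varepsilon}\,c_j(a-\varepsilon)\le c_j(a).$$

Letting $\varepsilon\to0$ yields $(\log c_j)'(a)\ge N_j>0$ for all $a>a_0$. So $c_j$ grows exponentially, which is impossible for a semialgebraic function. □

***Proof of Theorem 8.*** For integers $s\ge2$, put $H_0(s)=s^2$ and $H_{i+1}(s)=H_i^{(s)}(s)$, where the superscript denotes iteration. These functions are increasing, and $s<H_i(s)\le H_{i+1}(s)$.

*Lower bound.* A *round at level $i$* starts with a decrement of $x_i$ and ends when $x_{i+1},\dots,x_m$ are next all zero. A round at level $m$ squares $y$. For $i<m$, a round that starts with value $y$ contains $y$ rounds at level $i+1$. By induction, a round at level $i$ raises $y$ to at least $H_{m-i}(y)$. So the run from $\sigma_M$ ends with

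$$y\ge H_{m-1}^{(M)}(2). \tag{5}$$

*Upper bound.* Put $\ell=m-1$. Suppose that every $\sigma_M$ is covered by a counter witness of length $\ell$ and format at most $t$.

We may close each witness upward in its counters, at a bounded cost in format. Indeed, if $\bar n\le n$ coordinatewise and $\bar n\rhd\bar n'$ at index $j$, then

$$n\rhd(n_1,\dots,n_{j-1},\bar n'_j,\dots,\bar n'_\ell)\ge\bar n'.$$

Counters can now be kept integral by rounding up.

Treating coefficients as parameters, validity of a witness is a first-order condition over $\mathbb Q$. By definable choice over $\mathbb Q$, we can select the witness and the initial label as semialgebraic functions of $M$. Likewise, we select the next label as a semialgebraic function of $M$, the state and the current label.

A function that is semialgebraic over $\mathbb Q$ is polynomially bounded on the integer points of its domain. Its value at such a point is a root of a non-zero integer polynomial with polynomially bounded coefficients, so Cauchy's root bound applies.

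Define the *size* of a configuration as the maximum of $M$, the variables and the counters. For some constant $c$ and all $M\ge2$, the initial size is at most $H_0^{(c)}(M)$, and one step takes size $s$ to at most $H_0^{(c)}(s)$.

An *$i$-segment* is a part of the run in which every step, except possibly the last, leaves the first $\ell-i$ counters unchanged. We claim that an $i$-segment starting at size at most $s$ ends at size at most $H_i^{(2^ic)}(s)$.

A $0$-segment has at most one step, which gives the base case. In an $(i+1)$-segment, counter number $\ell-i$ changes at most $s$ times before the last step, since each such change lowers it. The segment therefore splits into at most $s+1\le2s$ many $i$-segments. Its final size is at most

$$H_i^{(2^{i+1}cs)}(s)\le H_{i+1}^{(2^{i+1}c)}(s),$$

which proves the claim.

The whole run up to the target is an $\ell$-segment, and $M\le H_0^{(\lceil\log_2M\rceil)}(2)$. So it ends with

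$$y\le H_{m-1}^{(2^\ell c+c+\lceil\log_2M\rceil)}(2).$$

For large $M$, this contradicts (5). □

***Proof of Theorem 9.*** After a fixed definable homeomorphism, we may assume that $X\subseteq(-1,1)^n$. The relation $\succ$ is compact and disjoint from the diagonal. So there is a $\delta>0$ with $|x-y|\ge\delta$ whenever $x\succ y$.

Let $F_x=\{y\mid x\succeq y\}$, a compact set. If $x\succ y$, then $F_y\subseteq F_x$ and $\operatorname{dist}(x,F_y)\ge\delta$. Lemma 1 gives the required function. For a definable family of such orders, apply the lemma once to all the sets $F_x$. □
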